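# How many neighbors for M quantization points? A two-thirds law for conditional quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-nearest neighbor quantizer of the conditional distribution of a real response given a $d$-dimensional covariate, when the number $M$ of quantization points grows with the sample size $n$. For a smooth positive density on an interval and $M\ll k\ll M^4$, sampling noise raises the distortion by a relative amount $A(M/k)^{2/3}$, and it lowers the training distortion by three times this amount. The constant $A$ is explicit, and we obtain it by solving a randomly forced Burgers equation. For $n^{2/(d+8)}\ll M\ll n$, it follows that the best number of neighbors is asymptotic to an explicit multiple of $M^{d/(d+6)}n^{6/(d+6)}$.

**Index Terms:** Conditional quantization, k-means, nearest neighbors, high-resolution theory, Burgers equation.

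## 1 Introduction

A regression function describes the distribution of a response $Y$ given a covariate $X$ by one number. When this distribution is spread out or multimodal, a set of $M$ numbers is more informative. Loubes and Pelletier (2016) estimate such a set at a point $x$ by applying $M$-means to the responses of the $k$ nearest neighbors of $x$. Delattre et al. (2025) pursue the same target with neural networks.

Loubes and Pelletier analyze their estimate for fixed $M$. In their experiments, however, they select a separate number of neighbors $k(M)$ for each $M$, and they plot it against $M$ in their Figure 3. What law does such a curve follow? To answer, one needs the actual size of the sampling error as a function of both $k$ and $M$.

The available theory does not provide it, even without a covariate. For fixed $M$ and a regular distribution, the excess distortion of a quantizer trained on $k$ observations is of order $1/k$ (Pollard, 1982; Antos et al., 2005; Levrard, 2015), with constants that depend on $M$. In the worst case, the test and training distortions both differ from the optimum by order $k^{-1/2}$ (Bartlett et al., 1998; Linder, 2000). Liu and Pagès (2018) give further upper bounds, and the recent preprint *Optimal rates for learning k-means* obtains the distribution-free order $M^{-2}(M/k)^{1/2}$ on the line. Since the optimal distortion of a smooth density is of order $M^{-2}$, this is a relative error of $(M/k)^{1/2}$. The setting closest to ours is that of Wong (1984), who describes the univariate empirical cells to first order when $M$ grows slowly.

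We show that the relative error is of order $(M/k)^{2/3}$. The exponent can be guessed as follows. Let $m=k/M$, and take the distortion of one cell as the unit. Bending a run of $L$ consecutive quantization points by about one cell width costs $1/L$. It also presents the run with fresh noise, of size $\sqrt{L/m}$. These balance at $L=m^{1/3}$, which gives $m^{-2/3}$ per cell. This is the pinning heuristic of Larkin (1970) and Fukuyama and Lee (1978). Our contributions are the following.

- We prove the two-thirds law and compute its constant. We also show that the training distortion lies three times as far below the optimum as the test distortion lies above it. To our knowledge, both facts are new for ordinary k-means.
- We derive the bias-variance expansion of the conditional quantizer, with exact constants.
- We deduce the asymptotic value of $k(M)$.

The proof borrows several ideas. The link between random action minimization and the forced Burgers equation is classical (E et al., 2000). Carraro and Duchon (1998) and Chabanol and Duchon (2009) found solvable Burgers dynamics on the line, the latter with Brownian forcing, and Bertoin (2000) related Burgers shocks to the additive coalescent. We need a version on the circle, which we prove directly. Differentiating the limit of a concave free energy is a standard device (Griffiths, 1964).

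Section 2 fixes the notation, and section 3 states the results. Section 4 works out two examples, and section 5 discusses what remains open. The proofs are in section 6, with two technical lemmas in Appendix A.

## 2 Quantization of conditional distributions

### 2.1 Scalar quantization at high resolution

For $\mathbf c=(c_1,\dots,c_M)\in[0,1]^M$, let $\ell_{\mathbf c}(y)=\min_j(y-c_j)^2$. The distortion of $\mathbf c$ under a density $f$ on $[0,1]$ is $\mathcal E(\mathbf c;f)=\int\ell_{\mathbf c}f$, and its minimum is $\mathcal E^\star(f)$. For a positive function $g$, set $Z(g)=\int_0^1g^{1/3}$. If $f$ is positive and $C^2$ on $[0,1]$, then

$$\mathcal E^\star(f)=\frac{Z(f)^3}{12M^2}\big(1+O(M^{-2})\big).\tag{1}$$

The leading term is classical (Graf and Luschgy, 2000), and the remainder follows from Lemma 2(a) below.

Given $k\ge M$ independent observations from $f$, let $\mathbf c_k^\star$ be any measurable minimizer of $k^{-1}\sum_i\ell_{\mathbf c}(Y_i)$. We call the minimum value $\mathcal E_k^\star$ the training distortion, and $\mathcal E(\mathbf c_k^\star;f)$ the test distortion.

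### 2.2 Conditional quantization

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathbb R^d\times[0,1]$, and fix $x\in\mathbb R^d$. As in Loubes and Pelletier (2016), set

$$\mathcal E(\mathbf c;x)=\mathbb E[\ell_{\mathbf c}(Y)\mid X=x],\qquad \mathcal E_n(\mathbf c;x)=\frac1k\sum_i\ell_{\mathbf c}(Y_i),$$

where the sum runs over the $k$ nearest neighbors of $x$. The two minima are denoted by $\mathcal E^\star(x)$ and $\mathcal E_n^\star(x)$, and $\mathbf c_n^\star$ is any measurable minimizer of $\mathcal E_n(\cdot;x)$. We measure its quality by the relative excess distortion

$$\mathcal R_n(k,M)=\frac{\mathbb E[\mathcal E(\mathbf c_n^\star;x)]}{\mathcal E^\star(x)}-1 .$$

## 3 Asymptotic analysis

With $\mathrm{Ai}$ the Airy function, define

$$\gamma=-\frac{\mathrm{Ai}(0)}{3\,\mathrm{Ai}'(0)}=\frac{\Gamma(1/3)}{3^{4/3}\,\Gamma(2/3)}=0.4572\ldots,\qquad A=\gamma\,Z(f)^{-5/3}\int_0^1f^{-1/9}.$$

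We begin with the case where there is no covariate.

**Theorem 1.** *Let $f$ be a positive $C^2$ density on $[0,1]$. If $k/M\to\infty$ and $k/M^4\to0$, then*

$$\frac{\mathbb E[\mathcal E(\mathbf c_k^\star;f)]}{\mathcal E^\star(f)}=1+(A+o(1))\Big(\frac Mk\Big)^{2/3},\qquad \frac{\mathbb E[\mathcal E_k^\star]}{\mathcal E^\star(f)}=1-(3A+o(1))\Big(\frac Mk\Big)^{2/3}.$$

For fixed $M$ and a nonsingular Hessian, the quadratic expansion of Pollard (1982) makes the gain on the training sample equal, to first order, to the loss on new data. Here the ratio is three to one. The combination of the two distortions that cancels the leading bias therefore puts weight $1/4$ on training and $3/4$ on test.

We now return to the conditional problem. Assume that $(X,Y)$ has a density $f_{XY}$ which is positive and $C^2$ on $\mathcal B\times[0,1]$, for some closed ball $\mathcal B$ centered at $x$. Let $f=f_{Y|X=x}$, and let $\omega_d$ be the volume of the unit ball. With $\nabla_x^2$ the Laplacian in $x$, set

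$$\chi(y)=\frac{\nabla_x^2f_{XY}(x,y)}{f_{XY}(x,y)},\qquad B=\frac{\operatorname{Var}_\star(\chi)}{12(d+2)^2\,(\omega_df_X(x))^{4/d}},$$

where $\operatorname{Var}_\star$ is the variance under the density $f^{1/3}/Z(f)$.

**Theorem 2.** *If $k/M\to\infty$, $k/M^4\to0$ and $k/n\to0$, then*

$$\mathcal R_n(k,M)=(A+o(1))\Big(\frac Mk\Big)^{2/3}+(B+o(1))\Big(\frac kn\Big)^{4/d},$$

$$\frac{\mathbb E[\mathcal E_n^\star(x)]}{\mathcal E^\star(x)}=1-(3A+o(1))\Big(\frac Mk\Big)^{2/3}+O\Big(\Big(\frac kn\Big)^{2/d}\Big).$$

The next theorem answers the question of the introduction. Its minimization includes values of $k$ outside the range of Theorem 2.

**Theorem 3.** *Suppose that $B>0$. There is $\delta_0>0$, depending only on $f_{XY}$ and $x$, with the following property. If $M/n\to0$ and $M/n^{2/(d+8)}\to\infty$, then every minimizer $k(M)$ of $\mathcal R_n(k,M)$ over $M\le k\le\delta_0n$ satisfies*

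$$k(M)\sim k^\star:=\Big(\frac{dA}{6B}\Big)^{\frac{3d}{2(d+6)}}M^{\frac d{d+6}}\,n^{\frac6{d+6}},$$

*and*

$$\mathcal R_n(k(M),M)\sim\Big(1+\frac d6\Big)A\Big(\frac M{k^\star}\Big)^{2/3}\asymp\Big(\frac Mn\Big)^{\frac4{d+6}}.$$

Thus the neighborhood should grow with $M$, while the number of neighbors per quantization point should decrease.

## 4 Examples

The numbers in this section are values of the leading terms above. They do not come from simulations.

### 4.1 Example 1: a uniform response

By Jensen's inequality, $A\ge\gamma$, with equality only for the uniform density. In that case, with 100 observations per quantization point, the test distortion is 2.1% above the optimum and the training distortion is 6.4% below it. An excess of 1% corresponds to about 310 observations per point.

### 4.2 Example 2: a tilted response

Let $X$ be uniform on $[-1,1]$, and let $f_{Y|X=x}(y)=1+x^2(y-\frac12)$. At $x=0$ we have $A=\gamma$ and $B=1/324$. Hence, for $n^{2/9}\ll M\ll n$,

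$$k(M)\sim(54\gamma)^{3/14}M^{1/7}n^{6/7}\approx1.99\,M^{1/7}n^{6/7}.$$

Doubling the number of quantization points calls for about 10% more neighbors.

## 5 Discussion

The condition $k\ll M^4$ says that the length $m^{1/3}$ of the introduction is small compared with $M$, so that the quantizer splits into many nearly independent runs. We do not determine $k(M)$ for $M=O(n^{2/(d+8)})$, where this splitting fails.

Our results are pointwise in $x$, and they are not minimax statements. They concern the global minimizer of the empirical distortion, which on the line can be computed by dynamic programming. A local minimizer found by Lloyd's algorithm may behave differently.

Two extensions are open. For a Gaussian density, $\int f^{-1/9}$ diverges, which suggests that the tails change the rate. For a vector response, the order structure on which our proof rests is lost.

## 6 Proofs

In section 6.1 we solve a limiting variational problem. In sections 6.2 and 6.3 we reduce empirical quantization to it. The theorems are proved in sections 6.4 and 6.5. Throughout, $\{z\}$ is the fractional part of $z$, and

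$$\varsigma(z)=\{z\}-\tfrac12,\qquad\psi(z)=4\varsigma(z)^2-\tfrac13,\qquad\psi'=8\varsigma .$$

### 6.1 An exactly solvable variational problem

Let $D(s,v)$ be a bounded Borel function on $[0,T]\times\mathbb R$ which is 1-periodic with mean zero in $v$. Write $\|D\|$ for its supremum norm, and let $G$ be the mean-zero primitive of $D(T,\cdot)$. For a Lipschitz path $u$, define

$$N_D(u)=G(u(T))-\int_0^TD(s,u(s))\dot u(s)\,ds .$$

Then

$$|N_D(u)|\le\|D\|\Big(1+\int_0^T|\dot u|\Big).\tag{2}$$

For a finite signed measure $\zeta$ and a Borel function $z$, the chain rule and Fubini's theorem give

$$D(s,v)=\int_{[0,s]}\psi'(z(r)+v)\,\zeta(dr)\quad\Longrightarrow\quad N_D(u)=\int_{[0,T]}\psi(z(r)+u(r))\,\zeta(dr).\tag{3}$$

The chain rule also shows that $N_D$ is additive over consecutive time intervals, each carrying the corresponding increments of $D$.

Let $\Phi_0(D)$ be the infimum of $\int_0^T\dot u^2+N_D(u)$ over all Lipschitz paths. Define $\Phi_1(D)$ by adding the constraint $u(T)=0$, and $\Phi_2(D)$ by adding $u(0)=u(T)=0$. By (2), each $\Phi_i$ is locally Lipschitz in $D$, and $|\Phi_i(D)|\le C_T(1+\|D\|^2)$.

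Let $\mathbb D$ be the continuous centered Gaussian process with

$$\mathbb E[\mathbb D(s,v)\mathbb D(s',v')]=(s\wedge s')\int_0^1\psi'(z+v)\psi'(z+v')\,dz ,$$

and set $e_i(T)=\mathbb E\,\Phi_i(\mathbb D)$. By Brownian scaling in $s$,

$$\mathbb E\,\Phi_i(\sigma\mathbb D)=\sigma^{2/3}e_i(\sigma^{2/3}T),\qquad\sigma>0.\tag{4}$$

**Proposition 1.** *For $i=0,1,2$, we have $e_i(T)/T\to-\gamma$ as $T\to\infty$.*

The proof uses the following description of Burgers shocks on the circle.

**Lemma 1.** *Let $p$ be the entropy solution of $\partial_sp+p\,\partial_vp=0$ with initial value $\sum_{i=1}^l\beta_i\varsigma(v-\Theta_i)$, where $\beta_i>0$ and the $\Theta_i$ are independent and uniform on $\mathbb R/\mathbb Z$. At every later time, $p$ has the same form, and given the history of the sizes $\beta_i$, the positions are independent and uniform. With $S=\sum_i\beta_i$, the sizes obey $\dot\beta_i=-S\beta_i$, and each pair $\{i,j\}$ merges at rate $\beta_i+\beta_j$ into a shock of size $\beta_i+\beta_j$.*

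*Proof.* Between shocks, $p$ is affine with slope $S$. The equation gives $\dot S=-S^2$ and $\dot\beta_i=-S\beta_i$. The mean of $p$ stays zero and colliding shocks add, so the form is preserved. By the Rankine–Hugoniot condition,

$$\dot\Theta_i=\sum_{j\ne i}\beta_j\,\varsigma(\Theta_i-\Theta_j).$$

Off the diagonals of the $l$-torus, this vector field has divergence $(l-1)S$. The gap $z$ between cyclic neighbors $i,j$ satisfies $\dot z=Sz-(\beta_i+\beta_j)/2$, so the backward flow never reaches a diagonal. Hence, on the event that no collision occurs before time $s$, the positions have the constant density $\exp(-(l-1)\int_0^sS)$ on the whole torus.

The diagonal $\{\Theta_i=\Theta_j\}$ is approached from each of its two sides at relative speed $(\beta_i+\beta_j)/2$. The probability flux into it is therefore the above density, times $\beta_i+\beta_j$, times Lebesgue measure in the remaining $l-1$ positions. These fluxes account for all the lost mass, because $\sum_{i<j}(\beta_i+\beta_j)=(l-1)S$. So the first merger has the stated rates, and it leaves independent uniform positions. We conclude by induction on $l$. □

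*Proof of Proposition 1.*

**Step 1: discrete forcing.** Let $\delta=T/N$, let the $\Theta_i$ be independent and uniform, and set

$$D^N(s,v)=\sqrt\delta\sum_{i\ge1,\ i\delta\le s}\psi'(v-\Theta_i).$$

By Lemma 3(c), $\mathbb E\,\Phi_1(D^N)\to e_1(T)$. By (3), $\Phi_1(D^N)=U(T,0)$, where

$$U(s,v)=\inf_{u(s)=v}\Big[\int_0^s\dot u^2+\sqrt\delta\sum_{i\delta\le s}\psi(u(i\delta)-\Theta_i)\Big].$$

Put $p=\frac12\partial_vU$. Between the times $i\delta$, the Hopf–Lax formula shows that $\partial_sU=-p^2$ almost everywhere, and that $p$ is the entropy solution of the Burgers equation. At time $i\delta$, a shock of size $\epsilon=4\sqrt\delta$ is added at an independent uniform position. Thus Lemma 1 applies throughout.

The law of $U$ is invariant under shifts in $v$. Since $\int_0^1\psi=0$ and $\int_0^1\varsigma^2=1/12$, it follows that

$$\mathbb E\,U(T,0)=-\int_0^T\mathbb E\int_0^1p^2\,dv\,ds=-\frac1{12}\int_0^T\mathbb E\sum_i\beta_i(s)^2\,ds.\tag{5}$$

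**Step 2: a closed equation.** For $q\ge0$, let

$$\Pi(q)=\prod_i(1+q\beta_i)e^{-q\beta_i},\qquad y_i=\frac{\beta_i}{1+q\beta_i},\qquad H=\sum_i\beta_iy_i .$$

Then $\Pi'=-qH\Pi$ and $\Pi''=(q^2H^2-\sum y_i^2)\Pi$. Merging $i$ and $j$ changes $\Pi$ by $-q^2y_iy_j\Pi$. Using $\beta_i-y_i=q\beta_iy_i$, we find that the generator in Lemma 1 maps $\Pi$ to

$$q^2\Big[SH-H\sum y_i+\sum\beta_iy_i^2\Big]\Pi=\Big[q^3H^2+q^2\sum\beta_iy_i^2\Big]\Pi=q\Pi''-\Pi'.$$

Set $\Psi_s(q)=(1-\mathbb E\,\Pi_s(q))/q^2$, so that $\Psi_0=0$ and $\Psi_s(0)=\frac12\mathbb E\sum\beta_i(s)^2$. As $S$ is deterministic, $\mathbb E\,\Pi_s$ is a polynomial times $e^{-qS}$. Hence $\Psi_s$ is smooth with bounded derivatives. Between the times $i\delta$,

$$\partial_s\Psi=q\Psi''+3\Psi'.$$

At each time $i\delta$, $\Psi$ is replaced by $\kappa\Psi+(1-\kappa)/q^2$, where $\kappa(q)=(1+\epsilon q)e^{-\epsilon q}$.

The operator $q\partial_q^2+3\partial_q$ generates $q_r=\frac12|W_r|^2$, where $W$ is a standard Brownian motion in $\mathbb R^6$. Starting $W$ at 0 and applying Itô's formula, we get

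$$\Psi_s(0)=\mathbb E\sum_{i\delta\le s}\frac{1-\kappa(q_{s-i\delta})}{q_{s-i\delta}^2}\prod_{i\delta<j\delta\le s}\kappa(q_{s-j\delta}).$$

We have $0<\kappa\le1$ and $1-\kappa(q)\le8\delta q^2$. Moreover $(1-\kappa(q))/(\delta q^2)\to8$ locally uniformly as $N\to\infty$. Dominated convergence in (5) now gives

$$e_1(T)=-\frac16\int_0^T\mathbb E\int_0^s8\exp\Big(-8\int_0^rq_t^2\,dt\Big)dr\,ds.\tag{6}$$

Since $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$, the smooth bounded function

$$\Psi_\infty(q)=\frac1{q^2}\Big(1-\frac{\mathrm{Ai}'(2q)}{\mathrm{Ai}'(0)}\Big)$$

solves $q\Psi''+3\Psi'-8q^2\Psi+8=0$, and $\Psi_\infty(0)=6\gamma$. By Itô's formula, the expectation in (6) equals

$$6\gamma-\mathbb E\Big[\Psi_\infty(q_s)\exp\Big(-8\int_0^sq_t^2\,dt\Big)\Big],$$

which tends to $6\gamma$ as $s\to\infty$. Thus $e_1(T)/T\to-\gamma$.

**Step 3: boundary conditions.** Since $e_0\le e_1\le e_2$, it suffices to prove that, for every $T$,

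$$\limsup_{T'\to\infty}\frac{e_2(T')}{T'}\le\frac{e_0(T)+1}{T+2}.\tag{7}$$

The functional $N_{\mathbb D}$ is continuous on the separable space $H^1$. So there is a finite set $\mathcal U=-\mathcal U$ of Lipschitz paths over which the expected minimum is at most $e_0(T)+\frac12$. By periodicity we may take $|u(0)|\le\frac12$ for $u\in\mathcal U$.

On $[1,T+1]$, choose the best path in $\mathcal U$ for the increments of $\mathbb D$ there, breaking ties uniformly at random. Join it linearly to 0 at time 0, and to a nearest integer at time $T+2$, rounding ties toward zero. The noise on these two links is centered and independent of the choice, so their expected cost is at most $\frac12$. The final value is a bounded integer. It is symmetric, because $-\mathbb D(s,-v)$ has the same law as $\mathbb D(s,v)$.

Concatenate $\lfloor(T'-\sqrt{T'})/(T+2)\rfloor$ independent pieces of this kind. The endpoint has second moment $O(T')$. Returning linearly to 0 in the remaining time therefore has expected cost $O(\sqrt{T'})$. This proves (7). □

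### 6.2 The distortion as an elastic energy

Let $\mathcal F_K$ be the set of functions on $[0,1]$ that are bounded below by $1/K$ and have $C^2$ norm at most $K$. Take $g,h\in\mathcal F_K$, where $h$ is a probability density. Let $Y_1,\dots,Y_k$ be independent with density $h$, and put

$$m=\frac kM\ge1,\qquad\nu=\frac1k\sum_i\delta_{Y_i}-h(y)\,dy .$$

Constants $C$ depend only on $K$ and on their subscripts.

We change scale so that optimal cells have length close to one. Write $Z=Z(g)$, $\lambda=g^{1/3}/Z$ and $\Lambda(y)=M\int_0^y\lambda$. On $[0,M]$, define

$$w=(Z^{-3}\lambda^{-2})\circ\Lambda^{-1},\qquad\rho=(h/\lambda)\circ\Lambda^{-1},\qquad\xi=\frac1m\sum_i\delta_{\Lambda(Y_i)}-\rho(t)\,dt .$$

Thus $\xi$ is $M$ times the image of $\nu$ under $\Lambda$. The functions $w$ and $\rho$ lie in $[1/C,C]$ and have derivatives $O(1/M)$. For an interval $J$, let $\Omega(J)$ be the supremum of $|\xi(J')|$ over subintervals $J'$ of $J$.

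By continuity, it suffices to consider quantizers with $0<c_1<\dots<c_M<1$. The points $t_j=\Lambda(c_j)$ divide $[0,M]$ into disjoint intervals $I_0,\dots,I_M$. Set $\Delta_j=|I_j|$ for $0<j<M$, and $\Delta_j=2|I_j|$ for $j=0,M$. Let $u_{\mathbf c}$ be continuous and affine on each $I_j$, with

$$u_{\mathbf c}(0)=u_{\mathbf c}(M)=0,\qquad t_j+u_{\mathbf c}(t_j)=j-\tfrac12 .$$

Then $1+u_{\mathbf c}'=1/\Delta_j$ on $I_j$. Using the nonnegative convex function $V(v)=(1+v)^{-2}-1+2v$ on $(-1,\infty)$, define

$$Q(\mathbf c)=\int_0^MV(u_{\mathbf c}')=\sum_j|I_j|\Delta_j^2-M .$$

The contribution $Q_j$ of $I_j$ to this integral is $(\Delta_j-1)^2(\Delta_j+2)$, halved for $j=0,M$.

**Lemma 2.** *There is $C_0=C_0(K)$ such that the following holds for $0<\eta\le\frac14$. Call $\mathbf c$ fine if $\max_j\Delta_j\le\eta M/C_0$.*

*(a) If $\mathbf c$ is not fine, then $\int\ell_{\mathbf c}g\ge1/C_\eta$. If $\mathbf c$ is fine, then*

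$$\Big|\frac{12M^3}{Z^3}\int\ell_{\mathbf c}g-M-Q(\mathbf c)\Big|\le\eta Q(\mathbf c)+\frac CM .$$

*(b) There is a random variable $\Xi$ with $\mathbb E\,\Xi\le C_\eta(M/m+1/M)$ such that, for every $\mathbf c$,*

$$\Big|\frac{12M^3}{Z^3}\int\ell_{\mathbf c}\,d\nu-\int w(t)\big[1+3\psi(t+u_{\mathbf c}(t))\big]\,d\xi(t)\Big|\le\eta Q(\mathbf c)+\Xi .$$

*Proof.* (a) The interval $\Lambda^{-1}(I_j)$ contributes at least $(\Delta_j/M)^3/C$ to $\int\ell_{\mathbf c}g$, which gives the first claim.

For $0<j<M$, expand $g$ and $\lambda$ about the midpoint of $[c_j,c_{j+1}]$. The linear terms cancel by symmetry, so the normalized contribution of this interval is $\Delta_j^3(1+O(\Delta_j^2/M^2))$. The two end intervals contribute $\frac12\Delta_j^3(1+O(\Delta_j/M))$. The errors with $\Delta_j\le2$ sum to $O(1/M)$. If $\Delta_j>2$, then $Q_j\ge\Delta_j^3/8$, and the error is at most $\eta Q_j$ when $C_0$ is large.

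(b) The left side equals $|\int r\,d\xi|$, where

$$r(t)=12\min_i\Big(\int_{t_i}^t\sqrt w\Big)^2-w(t)\big[1+3\psi(t+u_{\mathbf c}(t))\big].$$

On $I_j$, compare the first term of $r$ with

$$12w(t)\min_i(t-t_i)^2=\Delta_j^2\,w(t)\big[1+3\psi(t+u_{\mathbf c}(t))\big].$$

Both functions vanish at the $t_i$. Their derivatives differ by $O(\Delta_j^2/M)$, except between the points where the two minima switch index. Those points are $O(\Delta_j^2/M)$ apart, and between them the derivatives differ by $O(\Delta_j)$. Hence the supremum and the total variation of $r$ on $I_j$ are $O(|\Delta_j^2-1|+\Delta_j^3/M)$. Integration by parts gives

$$\Big|\int_{I_j}r\,d\xi\Big|\le C\Big(|\Delta_j^2-1|+\frac{\Delta_j^3}M\Big)\Omega(I_j).\tag{8}$$

Assign $I_j$ to the integer $i=\lfloor\inf I_j\rfloor$, and write $\Omega_{i,l}=\Omega([i,i+l]\cap[0,M])$. There are three cases.

- *Case $\frac12\le\Delta_j\le2$.* The bound (8) is at most $\eta Q_j+C_\eta\Omega_{i,3}^2+CM^{-2}$. Each $i$ receives a bounded number of these intervals.

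- *Case $\Delta_j>2$.* Put $l=\lceil\Delta_j\rceil+1\le2\Delta_j$. The bound (8) exceeds $\eta Q_j$ by at most $(Cl^2\Omega_{i,l}-\eta l^3/64)_+\le C_\eta l^{-7}\Omega_{i,l}^{10}$. Each $i$ receives at most one such interval.

- *Case $\Delta_j<\frac12$.* Here $Q_j\ge\frac14$, so (8) is at most $\eta Q_j$ unless $\Omega_{i,3}\ge\eta/C$. In that event we use $|r|\le C$. All these intervals assigned to $i$ then contribute together at most $C|\xi|([i,i+3])\le C(1+\Omega_{i,3})\le C_\eta\Omega_{i,3}^2$.

We may therefore take

$$\Xi=\frac CM+C_\eta\sum_{i=0}^{M-1}\Big(\Omega_{i,3}^2+\sum_{l\ge3}l^{-7}\Omega_{i,l}^{10}\Big).$$

By Lemma 3(a), $\mathbb E\,\Omega_{i,3}^2\le C/m$ and $\mathbb E\,\Omega_{i,l}^{10}\le C(l/m)^5$. This gives the bound on $\mathbb E\,\Xi$. □

### 6.3 The minimum of a perturbed distortion

In the setting of section 6.2, define

$$F(g,h)=12M^2\;\mathbb E\min_{\mathbf c\in[0,1]^M}\Big[\int\ell_{\mathbf c}g+\int\ell_{\mathbf c}\,d\nu\Big].$$

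For $g=h$, this is the normalized expected training distortion. Varying $g$ will give the test distortion.

**Proposition 2.** *(a) If $M$ and $m$ exceed a constant depending on $K$, then*

$$|F(g,h)-Z(g)^3|\le C(m^{-2/3}+M^{-2}).$$

*(b) Suppose that $m\to\infty$ and $m/M^3\to0$, and that $g,h\in\mathcal F_K$ converge uniformly to $g_0,h_0$. Then*

$$F(g,h)=Z(g)^3-\Big(3\gamma\,Z(g_0)^{4/3}\int_0^1g_0^{-7/9}h_0^{2/3}+o(1)\Big)m^{-2/3}.$$

*Proof.*

**Step 1: reduction to blocks.** Let $\mathbf c^0$ be the quantizer with $u_{\mathbf c^0}=0$. Evaluating at $\mathbf c^0$ and using Lemma 2(a) gives $F\le Z^3+CM^{-2}$.

Fix $\eta$. For every $\mathbf c$ we have $|\int\ell_{\mathbf c}\,d\nu|\le2\sup_y|\nu[0,y]|$. By Lemma 2(a) and the Dvoretzky–Kiefer–Wolfowitz inequality, for large $M$ the quantizer $\mathbf c^0$ beats all quantizers that are not fine, except with probability $2e^{-k/C_\eta}$. The objective is bounded, so restricting the minimum to fine quantizers changes $F$ by at most $CM^2e^{-k/C_\eta}\le C_\eta/m$.

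Define

$$\mathcal H_\alpha(u)=\alpha\int_0^MV(u')+3\int w(t)\psi(t+u(t))\,d\xi(t).$$

Since $\mathbb E\int w\,d\xi=0$, Lemma 2 shows that, up to errors of at most $C_\eta(m^{-1}+M^{-2})$,

$$\frac1M\mathbb E\inf_{\mathbf c\text{ fine}}\mathcal H_{1-2\eta}(u_{\mathbf c})\ \le\ \frac F{Z^3}-1\ \le\ \frac1M\mathbb E\inf_{\mathbf c\text{ fine}}\mathcal H_{1+2\eta}(u_{\mathbf c}).\tag{9}$$

Under the assumptions of (b), these errors are $o(m^{-2/3})$.

Fix $T\ge1$. Divide $[0,M]$ into $b=\lceil M/(Tm^{1/3})\rceil$ blocks $[a,a+LT]$, where $L=M/(bT)$. Then

$$\tfrac12\min(m^{1/3},M/T)\le L\le m^{1/3}.$$

Put $u_a(s)=u(a+Ls)$ and $V_L(v)=L^2V(v/L)/3$, and let

$$D_a(s,v)=\frac L\alpha\int_a^{a+Ls}w(t)\psi'(t+v)\,d\xi(t).$$

By (3), almost surely,

$$\frac1M\mathcal H_\alpha(u)=\frac{3\alpha}{L^2T}\cdot\frac1b\sum_a\Big[\int_0^TV_L(\dot u_a)+N_{D_a}(u_a)\Big].\tag{10}$$

**Step 2: lower bounds.** Each bracket in (10) is at least its infimum $\Phi^L(D_a)$ over all Lipschitz paths with $\dot u>-L$.

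By Lemma 3(a), every moment of $\|D_a\|$ is bounded, uniformly in $a$, $k$ and $M$. On the event $\|D_a\|\le\sqrt L/4$, Lemma 4 gives $|\Phi^L(D_a)|\le2T(1+\|D_a\|^2)$. The complementary event has probability $O(L^{-r})$ for every $r$. On it we use (3), which gives $|\Phi^L(D_a)|\le CL\,|\xi|([a,a+LT])$, a variable with fourth moment $O(L^8)$. Consequently

$$\mathbb E\,\Phi^L(D_a)^2\le C_T.\tag{11}$$

Taking $T=1$ and $\eta=\frac14$ in (9) and (10) now proves (a).

For (b), note that $b\to\infty$ and $L\sim m^{1/3}$. Given $y\in(0,1)$, let $a(y)$ be the left end of the block containing $\Lambda(y)$. By Lemma 3(b), $D_{a(y)}$ converges in law to $\alpha^{-1}\sigma(y)\mathbb D$, where

$$\sigma^2=Z(g_0)^{-1}g_0^{-5/3}h_0 .$$

The limit is continuous, so Lemma 4 shows that $(\Phi_0(D_{a(y)})-\Phi^L(D_{a(y)}))_+\to0$ in probability. Using (11), the moment bounds and (4), we obtain

$$\liminf\mathbb E\,\Phi^L(D_{a(y)})\ge\theta(y)\,e_0(\theta(y)T),\qquad\theta=(\sigma/\alpha)^{2/3}.$$

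Averaging over blocks amounts to integrating against $\lambda(y)\,dy$. With $\lambda_0=g_0^{1/3}/Z(g_0)$ and $\alpha=1-2\eta$, Fatou's lemma gives

$$\liminf m^{2/3}\Big(\frac F{Z^3}-1\Big)\ge\frac{3\alpha}T\int_0^1\theta\,e_0(\theta T)\,\lambda_0.\tag{12}$$

Let $T\to\infty$ and then $\eta\to0$. By Proposition 1, the right side tends to

$$-3\gamma\int_0^1\sigma^{4/3}\lambda_0=-3\gamma Z(g_0)^{-5/3}\int_0^1g_0^{-7/9}h_0^{2/3}.$$

**Step 3: upper bound.** Take $\alpha=1+2\eta$, and let $\mathcal U$ be a finite set of Lipschitz paths that vanish at 0 and $T$. On each block, choose $u_a\in\mathcal U$ to minimize $\int\dot u_a^2+N_{D_a}(u_a)$. These paths join into a function $u$ on $[0,M]$ with $u'=O(1/L)$, and $V_L(\dot u_a)=\dot u_a^2+O(1/L)$.

For large $L$, the map $t\mapsto t+u(t)$ is an increasing bijection of $[0,M]$. The equations $t_j+u(t_j)=j-\frac12$ then define a fine quantizer $\mathbf c$ with exactly $M$ points, and $u_{\mathbf c}$ is the linear interpolant of $u$. By Jensen's inequality, $Q(\mathbf c)\le\int V(u')$.

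On each $I_j$, both $u-u_{\mathbf c}$ and its derivative are $O(1/L)$. An integer separates $t+u$ from $t+u_{\mathbf c}$ only on a subset of length $O(1/L)$. Hence $w[\psi(t+u_{\mathbf c})-\psi(t+u)]$ has supremum and total variation $O(1/L)$ on $I_j$. By Lemma 3(a),

$$\frac1M\mathbb E\,\mathcal H_\alpha(u_{\mathbf c})\le\frac1M\mathbb E\,\mathcal H_\alpha(u)+O(L^{-1}m^{-1/2}),$$

and the last term is $o(m^{-2/3})$.

Pass to the limit in (10), using Lemma 3(b) and the moment bounds. Then let $\mathcal U$ increase to a dense subset of $H^1_0$. By monotone convergence and (4),

$$\limsup m^{2/3}\Big(\frac F{Z^3}-1\Big)\le\frac{3\alpha}T\int_0^1\theta\,e_2(\theta T)\,\lambda_0 .$$

By Proposition 1, this has the same limit as the right side of (12). □

### 6.4 Proof of Theorems 1 and 2

Let $R$ be the distance from $x$ to its $(k+1)$-th nearest neighbor. Given $R=r$, the responses of the $k$ nearest neighbors, taken in random order, are independent with the density $f_r$ of $Y$ given $\|X-x\|<r$. Write $f_r=f(1+\varphi_r)$. Taylor's formula gives, uniformly in $y$,

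$$\varphi_r=\frac{r^2}{2(d+2)}\Big(\chi-\int\chi f\Big)+o(r^2).$$

From now on, $Z=Z(f)$. Put

$$\mu_r=\frac1Z\int\varphi_rf^{1/3}=O(r^2),\qquad v_r=\frac13\operatorname{Var}_\star(\varphi_r)=\frac{\operatorname{Var}_\star(\chi)}{12(d+2)^2}\,r^4+o(r^4).$$

For small $r$ and $|\tau|\le\frac12$, the functions $f_r+\tau f$ belong to a fixed class $\mathcal F_K$. Expanding the cube root gives

$$\frac{Z(f_r+\tau f)^3}{Z^3}=1+\tau+\mu_r-\frac{v_r}{1+\tau}+O(r^6).\tag{13}$$

Define

$$\phi_r(\tau)=\frac{F(f_r+\tau f,f_r)}{Z^3}=\frac{12M^2}{Z^3}\,\mathbb E\Big[\min_{\mathbf c}\big(\mathcal E_n(\mathbf c;x)+\tau\mathcal E(\mathbf c;x)\big)\,\Big|\,R=r\Big],$$

$$\mathcal T_r=\frac{12M^2}{Z^3}\,\mathbb E\big[\mathcal E(\mathbf c_n^\star;x)\mid R=r\big].$$

Evaluating the objective at $\mathbf c_n^\star$ gives

$$\phi_r(\tau)\le\phi_r(0)+\tau\,\mathcal T_r.\tag{14}$$

Let $r_n=(k/(n\omega_df_X(x)))^{1/d}$. Proposition 2(b) holds along arbitrary sequences, and hence uniformly over $r\le2r_n$. Together with (13), it gives, for each fixed $\tau$,

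$$\phi_r(\tau)=1+\tau+\mu_r-\frac{v_r}{1+\tau}-\frac{3A\,m^{-2/3}}{(1+\tau)^{1/3}}+o(m^{-2/3}+r_n^4).\tag{15}$$

By (14), $\mathcal T_r$ lies between the difference quotients of $\phi_r$ at 0 with steps $\tau$ and $-\tau$. Insert (15), let $n\to\infty$, and then let $\tau\to0$. We obtain, uniformly over $r\le2r_n$,

$$\mathcal T_r=1+v_r+A\,m^{-2/3}+o(m^{-2/3}+r_n^4).$$

By Chernoff's bound for the binomial distribution, $R/r_n\to1$ in probability and $\mathbb P(R>2r_n)\le e^{-k/C}$. The latter event contributes $O(M^2e^{-k/C})=o(m^{-2/3})$ to the normalized distortions. Integrating over $R$ and using (1), in which $M^{-2}=o(m^{-2/3})$, proves the first formula of Theorem 2. The second follows in the same way from (15) at $\tau=0$.

Theorem 1 follows from the same argument with $f_r=f$, $\mu_r=v_r=0$ and no conditioning. □

### 6.5 Proof of Theorem 3

The function $k\mapsto A(M/k)^{2/3}+B(k/n)^{4/d}$ has its unique minimum at $k^\star$, with value

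$$\varepsilon_n=(1+d/6)A(M/k^\star)^{2/3}.$$

Its ratio to $\varepsilon_n$ depends only on $k/k^\star$, and tends to infinity as $k/k^\star$ tends to 0 or to infinity. The assumptions give $M\ll k^\star\ll\min(n,M^4)$. By Theorem 2, $\mathcal R_n(\lceil k^\star\rceil,M)\sim\varepsilon_n$.

Theorem 2 also covers every sequence with $k/M\to\infty$ and $k=O(k^\star)$. Among these, only sequences with $k\sim k^\star$ can be optimal. Passing to subsequences, it remains to exclude two cases.

*Case 1: $k/k^\star\to\infty$.* Apply (14) with $\tau=\frac12$, together with Proposition 2(a) and (13). Since $B>0$, there is $r_1>0$ such that, for $r\le r_1$,

$$\mathcal T_r-1\ge\tfrac23v_r-Cr^6-C(m^{-2/3}+M^{-2})\ge\frac{r^4}C-C(m^{-2/3}+M^{-2}).$$

If $\delta_0$ is small enough, then $r_n/2\le R\le r_1$ with probability tending to one. In this case $m^{-2/3}+M^{-2}=o(\varepsilon_n)$ and $\varepsilon_n=o(r_n^4)$. The excess distortion is always nonnegative, so (1) gives $\mathcal R_n(k,M)/\varepsilon_n\to\infty$.

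*Case 2: $k/M$ is bounded.* Use the scale $\Lambda$ of section 6.2 with $g=f$, and place $\lfloor M/4\rfloor$ disjoint open windows of length 4 in $[0,M]$. With probability tending to one, $R\le r_1$. Given such an $R$, each window contains none of the $k$ rescaled responses with probability at least $(1-C/M)^k$, which is bounded below. The number $N_0$ of empty windows therefore has expectation of order $M$.

The points of $\mathbf c_n^\star$ are the means of $M$ consecutive groups of responses. At most one group straddles an empty window, so such a window contains at most one $t_j$. It then contains an interval of length 2 on which $\Delta_j\ge2$, and on that interval $V(u_{\mathbf c_n^\star}')\ge2$. Hence $Q(\mathbf c_n^\star)\ge4N_0$. By Lemma 2(a), for large $M$ and whether or not $\mathbf c_n^\star$ is fine,

$$\frac{12M^2}{Z^3}\mathcal E(\mathbf c_n^\star;x)-1\ge\frac{3N_0}M-\frac C{M^2}.$$

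So $\mathcal R_n(k,M)$ stays bounded away from zero, whereas $\varepsilon_n\to0$. □

## A Technical Lemmas

The first lemma collects standard facts from empirical process theory. Convergence in law is with respect to the supremum norm.

**Lemma 3.** *(a) In the setting of section 6.2, let $J\subset[0,M]$ be an interval of length at most $l$, where $l\ge1$. For every $r\ge2$,*

$$\mathbb E\,\Omega(J)^r+\mathbb E\sup_{J'\subset J,\ v}\Big|\int_{J'}w(t)\psi'(t+v)\,d\xi(t)\Big|^r\le C_r(l/m)^{r/2}.$$

*(b) Under the assumptions of Proposition 2(b), $D_{a(y)}$ converges in law to $\alpha^{-1}\sigma(y)\mathbb D$.*

*(c) The process $D^N$ converges in law to $\mathbb D$, and every moment of $\|D^N\|$ is bounded in $N$.*

*Proof.* For $0\le v<1$, we have $\{t+v\}=\{t\}+v-\mathbf 1[\{t\}\ge1-v]$. The integrands in (a) are therefore built from bounded VC classes by a fixed number of sums and products. Relative to the envelope $C\mathbf 1_J$, their $L^2$ covering numbers are at most $(C/\varepsilon)^C$ under every measure.

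(a) For such a class, Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $r$-th moment of the supremum of the centered sums by $C_r\mathbb E\,n_J^{r/2}$, where $n_J$ is the number of observations in $J$. This variable is binomial with mean at most $Cml$, and $ml\ge1$, so the bound is $C_r(ml)^{r/2}$. Dividing by $m^r$ gives the claim.

(b) The process $D_{a(y)}$ is a centered sum of independent terms bounded by $CL/m\to0$. On the block, $w^2\rho\to\sigma(y)^2$ uniformly, while $L\to\infty$ and $L^3/m\to1$. Averaging over periods of $\psi'$ shows that the covariances converge to those of $\alpha^{-1}\sigma(y)\mathbb D$; centering contributes only $O(L/M)$.

The second moments of the increments of the terms sum to at most $C_T(|s-s'|+|v-v'|)$. Their squared envelopes have a sum with bounded expectation. Together with the covering bound, these facts give the Lindeberg, continuity and entropy conditions of Theorem 2.11.1 of the same book, under which convergence of the covariances implies convergence in law.

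(c) By the identity above, $D^N$ is a fixed bounded linear image of the sequential uniform empirical process. That process converges in law to the Kiefer process (Theorem 2.12.1 of the same book), and the covariance identifies the limit of $D^N$. The moment bounds follow from the Dvoretzky–Kiefer–Wolfowitz inequality and Doob's inequality. □

The second lemma replaces $V_L$ by its quadratic approximation. Write

$$\operatorname{osc}_D(\varepsilon)=\sup_s\ \sup_{|v-v'|\le\varepsilon}|D(s,v)-D(s,v')| .$$

**Lemma 4.** *Let $T\ge1$ and $\|D\|\le H$, where $1\le H\le\sqrt L/4$. Then $-2TH^2\le\Phi^L(D)\le0$. Moreover, with $C$ depending only on $H$ and $T$,*

$$\Phi^L(D)\ge\Phi_0(D)-CL^{-1/2}-C\operatorname{osc}_D(CL^{-1/2}).$$

*Proof.* We have

$$V_L(v)=v^2\,\frac{1+2v/(3L)}{(1+v/L)^2}.$$

Thus $V_L(v)\ge(1-2L^{-1/2})v^2\ge v^2/2$ for $-L<v\le\sqrt L$. By convexity, $V_L(v)\ge\sqrt L\,v/2$ for $v>\sqrt L$. Given $u$, set

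$$a_1=\int\dot u^2\,\mathbf 1[\dot u\le\sqrt L],\qquad a_2=\int\dot u\,\mathbf 1[\dot u>\sqrt L].$$

By (2),

$$\int V_L(\dot u)+N_D(u)\ge\frac{a_1}2+\frac{\sqrt L\,a_2}2-H\big(1+\sqrt{Ta_1}+a_2\big)\ge\frac{a_1}4+\frac{\sqrt L\,a_2}4-2TH^2.$$

Since $G$ has mean zero, some constant path has nonpositive cost. This proves the first claim. It also allows us to restrict to paths with $a_1\le C$ and $a_2\le CL^{-1/2}$.

For such a path, define $\tilde u$ by $\tilde u(T)=u(T)$ and $\dot{\tilde u}=\dot u\,\mathbf 1[\dot u\le\sqrt L]$. Then $\sup|u-\tilde u|\le a_2$, and

$$\int\dot{\tilde u}^2\le\int V_L(\dot u)+2a_1L^{-1/2},\qquad|N_D(u)-N_D(\tilde u)|\le Ha_2+\sqrt{Ta_1}\operatorname{osc}_D(a_2).$$

The second claim follows. □
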